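\documentclass[12pt]{amsart}
\usepackage{times,amsfonts,amsmath,amssymb,amsthm,mathrsfs}

\newcommand\DD{\mathbb D}
\newcommand\E{\mathbb E}
\newcommand\Prob{\mathbb P}
\newcommand\Conf{\mathrm{Conf}}
\newcommand\cB{\mathscr B}
\newcommand\cP{\mathscr P}
\newcommand\cR{\mathscr R}
\newcommand\cE{\mathscr E}
\newcommand\one{\mathbf 1}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}

\title[Invariant Gibbs states of the hyperbolic plasma]
{Coexistence of invariant Gibbs states at low temperature for the plasma with the density of the Bergman process}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The Bergman determinantal process has the conditional measures of the one-component plasma in the Lobachevsky plane at inverse temperature $\beta=2$. Let the density be close to that of the Bergman process, or sufficiently small. We prove that for every large $\beta$ the plasma has at least $c\beta/\log\beta$ mutually singular M\"obius invariant Gibbs states of this density, the activity not being prescribed. At $\beta=2$ the Gibbs state is unique for every density.
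\end{abstract}

\maketitle

\section{Introduction}

\subsection{Formulation of the main result}
Peres and Vir\'ag \cite{PV} showed that the zeros of the power series with independent standard complex Gaussian coefficients form the determinantal process with the Bergman kernel. Bufetov \cite{B}, starting from the Palm measures found in \cite{BQ}, computed the conditional measures of this process. The particles in a compact set repel each other through the squares of their pseudohyperbolic distances, and each of them interacts with the exterior through a regularized Blaschke product. This is the Boltzmann weight of the one-component plasma in the Lobachevsky plane \cite{JT} at inverse temperature $\beta=2$, and its power $\beta/2$ defines the plasma at any other temperature. We ask whether the conditional measures determine the process. For $\beta=2$ they do. We shall see that at low temperature they do not, even among M\"obius invariant processes.

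Give the unit disc $\DD$ the metric of curvature $-1$, and let $D(q,R)$ be the ball with centre $q$ and radius $R$. Put
$$
dm(z)=\frac{dx\,dy}{\pi(1-|z|^2)^2},\qquad G(z,w)=-\log\Bigl|\frac{z-w}{1-z\bar w}\Bigr|^2 .
$$
Thus $m$ is the hyperbolic area divided by $4\pi$. We take the Laplacian $\Delta$ nonnegative and identify functions with distributions by means of $m$, so that $\Delta G(\cdot,w)=\delta_w$. For a configuration $X$ we write $\delta_X=\sum_{x\in X}\delta_x$. Fix a density $\alpha>0$; the Bergman process has $\alpha=1$. Set
$$
V^R(q,X)=\sum_{x\in X\cap D(q,R)}G(q,x)-\alpha\int_{D(q,R)}G(q,z)\,dm(z).
$$
Call $X$ \emph{regular} if it is the zero set of a holomorphic function $F$ with simple zeros such that, for almost every $q$,
\begin{equation}\label{pot}
\lim_{R\to\infty,\ R\in\mathbb N}V^R(q,X)=-\log\bigl(|F(q)|^2(1-|q|^2)^\alpha\bigr).
\end{equation}
The right-hand side defines the potential $V(q,X)$ for all $q$. Regularity is preserved by M\"obius maps and by adding or removing finitely many particles. For $\alpha=1$, the function $e^{-V}$ is a constant multiple of the multiplicative functional of \cite{B}.

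An \emph{$(\alpha,\beta)$-Gibbs state} is a probability measure on regular configurations for which there is an activity $\lambda>0$ with the following property. For every relatively compact Borel set $B$, the conditional measure in $B$, given the configuration $Y$ outside $B$, is proportional to
\begin{equation}\label{dlr}
\sum_{k=0}^\infty\frac{\lambda^k}{k!}\prod_{1\le i<l\le k}\Bigl|\frac{q_i-q_l}{1-q_i\bar q_l}\Bigr|^{\beta}\ \prod_{i=1}^k e^{-\beta V(q_i,Y)/2}\,dm(q_i).
\end{equation}
For $\alpha=1$, $\beta=2$ these are the conditional measures of \cite{B}. An equivalent condition \cite{NZ} is that, for all Borel $f\ge0$,
\begin{equation}\label{gnz}
\E\sum_{x\in X}f(x,X\setminus x)=\lambda\,\E\int_\DD f(q,X)\,e^{-\beta V(q,X)/2}\,dm(q).
\end{equation}
As usual for a plasma, we prescribe the density and not the activity. The activity disappears from \eqref{dlr} once the number of particles in $B$ is also fixed, so all $(\alpha,\beta)$-Gibbs states solve the same canonical Dobrushin--Lanford--Ruelle equations. The word \emph{invariant} will refer to the group of M\"obius maps of $\DD$.

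\begin{theorem}\label{main}
Let $\alpha>0$ be sufficiently close to $1$ or sufficiently small. There exist $c,\beta_0>0$ such that for every $\beta\ge\beta_0$ there are at least $c\beta/\log\beta$ mutually singular invariant $(\alpha,\beta)$-Gibbs states of intensity $\alpha m$.
\end{theorem}

Let $\Prob_\alpha$ be the determinantal process with kernel $\alpha(1-z\bar w)^{-\alpha-1}$ relative to $d\mu_\alpha=(1-|z|^2)^{\alpha+1}dm$. It is invariant and has intensity $\alpha m$, and $\Prob_1$ is the Bergman process; see \cite{Kr,FGHZ} for its realization as a zero set. The next statement, in which no invariance is assumed, shows that Theorem \ref{main} describes a phase transition.

\begin{theorem}\label{unique}
For every $\alpha>0$, the measure $\Prob_\alpha$ is the only $(\alpha,2)$-Gibbs state.
\end{theorem}

We do not prove Theorem \ref{main} for other densities, nor uniqueness for any $\beta\ne2$. We also do not show that the low temperature states are crystals, or that their activities coincide.

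In the Euclidean plane, Boursier and Lebl\'e \cite{BL} proved that the free energy of the plasma has a unique minimizer for $\beta\le2$; a transition at low temperature is expected there. For the logarithmic gas on the line, uniqueness for the Gibbs equations is proved by Assiotis \cite{A}. The result closest to Theorem \ref{main} is the phase transition for hard discs in the hyperbolic plane due to Bowen, Michelen and Perkins \cite{BMP}. The idea of obtaining different invariant states by comparing a periodic arrangement with other approximations of the plane comes from their work. For the plasma the interaction is not integrable, and we do not know the ground states. We use instead the complex geometry of the moduli space of pointed surfaces.

\subsection{The plasma on a closed surface}
Let $S$ be a closed hyperbolic surface of genus $n+1$, so that $m(S)=n$. Let $G_S(\cdot,y)$ be the solution of $\Delta G_S=\delta_y-1/n$ with mean zero, and put $\Gamma(x)=\lim_{y\to x}(G_S-G)(x,y)$, where $G$ is regarded as a function of the distance. For $X=\{x_1,\dots,x_N\}\subset S$ set
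$$
H(X)=\sum_{i<l}G_S(x_i,x_l)+\frac12\sum_i\Gamma(x_i),\qquad h(S,N)=\min_{\#X=N}H(X).
$$
A sequence of surfaces $S_j$, with $m(S_j)=n_j$, is \emph{admissible} if the injectivity radii tend to infinity and the first nonzero eigenvalues of $\Delta$ are bounded away from zero. Every such sequence converges locally to $\DD$. Nevertheless, the ground state energy depends on the sequence.

\begin{proposition}\label{ground}
Let $\alpha>0$ be sufficiently close to $1$ or sufficiently small. There is an interval $I$ of positive length such that every $E\in I$ is the limit of $h(S_j,\lfloor\alpha n_j\rfloor)/n_j$ along some admissible sequence.
\end{proposition}

\begin{proposition}\label{limit}
For all $\alpha,\beta>0$ there is an invariant $(\alpha,\beta)$-Gibbs state of intensity $\alpha m$. Moreover, for $\alpha<2$ there are a Borel function $\cE$ on $\Conf(\DD)$ and a constant $C$, depending only on $\alpha$, with the following property. If $\beta\ge2$ and $h(S_j,\lfloor\alpha n_j\rfloor)/n_j\to E$ along an admissible sequence, then the state can be chosen so that almost surely
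$$
E\le\cE(X)\le E+C\beta^{-1}\log\beta .
$$
\end{proposition}

Theorem \ref{main} follows by choosing values $E\in I$ at mutual distances greater than $C\beta^{-1}\log\beta$.

Proposition \ref{ground} comes from a count of dimensions. Surfaces depend on $6n$ real parameters, and surfaces with $N$ particles on $6n+2N$. If the ground state energy did not depend on the surface, the almost critical points of $H$, as a function of both the surface and the particles, would fill a set of dimension at least $6n$. We compute the Levi form of $H$ and deduce that its Hessian has at least $2N+cn$ eigenvalues bounded away from zero. This leaves no room for such a set.

Section \ref{s:energy} collects properties of $H$. The two propositions and Theorem \ref{unique} are proved in Sections \ref{s:ground}--\ref{s:unique}.

\section{The energy on a closed surface}\label{s:energy}

We work along an admissible sequence and omit the index $j$, which is assumed large. The ratio $a=N/n$ stays in a compact subset of $(0,\infty)$. Constants $c,C>0$ may depend on this set and on the spectral gap, but not on $j$. The symbol $o(\cdot)$ refers to $j\to\infty$ and is uniform in the configuration.

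\subsection{Radial potentials}
We use polar coordinates $(s,\theta)$, where $s=\sinh^2(d/2)$ is the $m$-measure of a ball of radius $d$. The metric is $ds^2/(s(1+s))+4s(1+s)d\theta^2$, and $dm=ds\,d\theta/2\pi$. For radial functions, $\Delta\varphi=-(s(1+s)\varphi')'$. We have $G=\log(1+1/s)$. For $a>0$ put
$$
v_a(s)=\int_s^{1/a}\frac{1-au}{u(1+u)}\,du\quad(s<1/a),\qquad v_a(s)=0\quad(s\ge1/a).
$$
Then $v_a\ge0$, $\Delta v_a=\delta-a\one_{\{s<1/a\}}$, and
\begin{equation}\label{Gv}
G-v_a=\log(1+a)+a\int_s^{1/a}\frac{du}{1+u}\qquad(s<1/a).
\end{equation}

\begin{lemma}\label{robin}
The function $\Gamma$ tends to zero uniformly, together with its derivatives.
\end{lemma}

\begin{proof}
Fix a small $\epsilon>0$ and let $D$ be the ball of measure $1/\epsilon$ about $y$. Then
$$
G_S(\cdot,y)=v_\epsilon-n^{-1}\textstyle\int v_\epsilon\,dm+\Delta^{-1}(\epsilon\one_D-1/n).
$$
The last term has $L^2$-norm at most $C\sqrt\epsilon$ and Laplacian bounded by $\epsilon$, so it is uniformly $O(\sqrt\epsilon)$. By \eqref{Gv}, $G_S-G\to0$ uniformly at bounded distances. The Laplacian of $G_S-G$ in either variable is $-1/n$, and elliptic regularity gives the assertion on derivatives.
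\end{proof}

\subsection{Neutral discs}
Put $V_X=\sum_iG_S(\cdot,x_i)$ and
$$
V^*(x_i)=\lim_{z\to x_i}\bigl(V_X(z)-G(z,x_i)\bigr).
$$
Then $2H=\sum_iV^*(x_i)$. Following Lieb and Narnhofer \cite{LN}, surround $x_i$ by the ball $D_i$ of measure $1/a$. Let $v^i$ be the function $v_a$ centred at $x_i$, and set
$$
\sigma=\sum_i\one_{D_i}-1,\qquad\|\sigma\|_{-1}^2=\int\sigma\,\Delta^{-1}\sigma\,dm .
$$
Comparing Laplacians and means, we find
\begin{equation}\label{Vdec}
V_X=\sum_iv^i-a\int v_a\,dm+a\Delta^{-1}\sigma .
\end{equation}
Evaluate \eqref{Vdec} at the particles and use $\sum_i\Delta^{-1}\sigma(x_i)=\int\sigma V_X\,dm$. This gives
\begin{equation}\label{LN}
2H=Ne(a)+\sum_{i\ne l}\Bigl(v^l(x_i)+a\int_{D_i}v^l\,dm\Bigr)+a^2\|\sigma\|_{-1}^2,
\end{equation}
where
$$
e(a)=(v_a-G)(0)-a\!\int\! v_a\,dm=a-\log(1+a)-a(2+a)\log(1+1/a).
$$
Define the \emph{excess} of $X$ by
$$
\xi(X)=\frac{2H(X)-Ne(a)}{a^2n},\qquad\text{so that}\quad\|\sigma\|_{-1}^2\le n\,\xi(X).
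$$

\begin{lemma}\label{minim}
We have $-Cn\le h(S,N)\le o(n)$ and, for $N'\le N$,
\begin{equation}\label{thin}
h(S,N)-o(n)\le h(S,N')\le(N'/N)^2h(S,N)+o(n).
\end{equation}
If $a\le2$, the particles of a minimizer are at mutual distances at least $1$.
\end{lemma}

\begin{proof}
The bound $h\ge-Cn$ follows from \eqref{LN}. Adding an independent uniform particle changes the expected energy by $o(1)$. This gives $h\le o(n)$ and the left inequality in \eqref{thin}. The right inequality follows by choosing a uniform subset of $N'$ particles of a minimizer.

Separation is proved by an argument of Lieb, cf.\ \cite{RS}. The particle $x_i$ minimizes $\Phi=\sum_{l\ne i}G_S(\cdot,x_l)+\Gamma/2$. By Lemma \ref{robin}, $\Delta\Phi\ge\delta_{x_l}-3$ for each $l\ne i$. Hence $\Phi-v_3$ is superharmonic in the ball $\{s<1/3\}$ about $x_l$. Inside this ball $\Phi$ therefore exceeds its minimum on the boundary, so $x_i$ is not in the ball. The radius of the ball is greater than $1$.
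\end{proof}

\section{Proof of Proposition \ref{ground}}\label{s:ground}

\subsection{Configurations with small excess}

\begin{lemma}\label{crystal}
If $\alpha$ is sufficiently close to $1$ or sufficiently small, there is an admissible sequence whose minimizers with $N=\lfloor\alpha n\rfloor$ particles have excess at most $1/275$.
\end{lemma}

\begin{proof}
Let $k\ge18$ and tile $\DD$ by regular $k$-gons with angles $2\pi/3$. Each tile has measure $s_0=(k-6)/12$. Take a cocompact surface group preserving the tiling. By \cite{LLR}, it has a nested sequence of normal subgroups of finite index with trivial intersection and with property $(\tau)$. The quotient surfaces form an admissible sequence, cf.\ \cite[Theorem 4.3.2]{Lu}. Let $X$ consist of the centres of the tiles, so that $a=1/s_0$. We claim that $\xi(X)\le1/300$.

Write a tile as $\{s<\bar s(\theta)\}$, and let $s_1,s_2$ be the minimum and maximum of $\bar s$. Then
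$$
1+2s_1=\frac1{2\sin(\pi/k)}\ge\frac k{2\pi},\qquad 1+2s_2=\frac{\cot(\pi/k)}{\sqrt3}\le\frac k{\pi\sqrt3},
$$
whence $0.93\,s_0\le\bar s\le1.16\,s_0$. Denote angular averages by $\langle\cdot\rangle$. Since $\langle\bar s\rangle=s_0$, there is a $2\pi/k$-periodic function $Q$ with $Q'=\bar s-s_0$ and $\langle Q\rangle=0$. Put $u=s/(1+s)$, $u_1=s_1/(1+s_1)$, $\chi=\min(1,(u/u_1)^{k/2})$, and define on each tile the vector field
$$
J=a\bigl(s_0-s+Q'(\theta)\chi(s)\bigr)\partial_s-aQ(\theta)\chi'(s)\partial_\theta .
$$
It has divergence $\delta-a$ and vanishes on the boundary of the tile. So $J+\nabla V_X$ is bounded and divergence free on $S$. It is therefore orthogonal to $\nabla V_X$, and $\int(|J|^2-|\nabla V_X|^2)\,dm\ge0$.

Remove the balls $\{s<\epsilon\}$ about the particles. By Green's formula, the Dirichlet integrals of $V_X$ and $v_a$ then equal $NG(\epsilon)+2H$ and $G(\epsilon)+e(a)$, up to errors that vanish with $\epsilon$. Thus $(2H-Ne(a))/N$ is at most the difference between $\int|J|^2dm$ over a tile and $\int|\nabla v_a|^2dm$. Now $-\nabla v_a=a(s_0-s)_+\partial_s$, and
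$$
\int_0^{s_1}\frac{\chi^2\,ds}{s(1+s)}=\frac1k,\qquad\int_0^{s_1}4s(1+s)\chi'^2\,ds=k .
$$
Using also Wirtinger's inequality $\langle Q^2\rangle\le k^{-2}\langle Q'^2\rangle$ and $ak\ge12$, we obtain
\begin{align*}
\xi(X)&\le a\Bigl(\frac2k\langle(\bar s-s_0)^2\rangle+\frac{\langle(\bar s-s_1)^3\rangle}{3s_1^2}\Bigr)\\
&\le\frac{0.07\cdot0.16}6+\frac{0.23^2\cdot0.07}{3\cdot0.93^2}<\frac1{300}.
\end{align*}

For $k=18$ we have $a=1$, and \eqref{thin} proves the lemma for $\alpha$ close to $1$. For small $\alpha$, choose $k$ with $12/(k-5)<\alpha\le12/(k-6)$. Since
$$
a\frac d{da}\frac{e(a)}a=1+\frac{\log(1+a)}a-a\log(1+1/a)\le2,
$$
the right inequality in \eqref{thin} bounds the excess of a minimizer by $1/300+2/(k-6)+o(1)$.
\end{proof}

For the rest of this section, $S$ runs through this sequence and $N=\lfloor\alpha n\rfloor$.

\subsection{Deformations of the surface}
Let $\cB$ be the space of harmonic Beltrami differentials on $S$; its complex dimension is $3n$. For $t\in\cB$ with $\|t\|_\infty<1$, let $S_t$ be the smooth surface $S$ with the conformal structure $|dz+t\,d\bar z|$ and the corresponding hyperbolic metric.

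Fix $X^0=\{x_1^0,\dots,x_N^0\}\subset S$ with mutual distances at least $1/3$, and use the Poincar\'e coordinate centred at each $x_i^0$. For small $p=(t,y)$ in $\cP=\cB\oplus\mathbb C^N$, let $x_i(p)$ be the point with coordinate $y_i-t(x_i^0)\bar y_i$. Put
$$
f(p)=n^{-1}H_{S_t}\bigl(x_1(p),\dots,x_N(p)\bigr).
$$
We use two norms on $\cP$:
$$
\|p\|=\max\bigl(\|t\|_\infty,\max_i|y_i|\bigr),\qquad|p|^2=\frac1n\Bigl(\int|t|^2dm+\sum_i|y_i|^2\Bigr).
$$
The second is Euclidean, and $|p|\le2\|p\|$.

\begin{lemma}\label{smooth}
There is $r_*>0$, independent of $j$ and $X^0$, with the following properties. For $\|t\|_\infty\le r_*$ the identity map $S\to S_t$ is $2$-bi-Lipschitz. For $\|p\|\le r_*$ the derivatives of $f$ of orders $1,2,3$, as multilinear forms on $(\cP,\|\cdot\|)$, have norms at most $C$.
\end{lemma}

\begin{proof}
By Cauchy's estimates, each covariant derivative of $t$ is $O(\|t\|_\infty)$. Let $\gamma_t$ be the metric obtained from that of $S$ on replacing $dz$ by $dz+t\,d\bar z$, and let $K_t$ be its curvature. The metric of $S_t$ is $e^{2\varphi}\gamma_t$, where
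$$
\Delta_{\gamma_t}\varphi+e^{2\varphi}+K_t=0 .
$$
The linearization in $\varphi$ at $t=0$, $\varphi=0$ is $\Delta+2$. By the maximum principle and Schauder's estimates, its inverse is bounded in H\"older spaces, uniformly in $j$. By the implicit function theorem, the metric of $S_t$ is a smooth $C^{10}$-valued function of $t$ in a ball of fixed radius, with uniformly bounded derivatives. This proves the first assertion. It also shows that the squared distance between nearby points of $S_t$ has uniformly bounded derivatives up to order three in $t$ and in the points.

For $r_*$ small, the points $x_i(p)$ are $1/8$-separated on $S_t$. Fix a smooth radial probability density $\kappa$ supported in a ball of radius $1/20$, and let $\kappa_i$ be its copy on $S_t$ centred at $x_i(p)$. The computation leading to \eqref{LN}, with $\kappa_i$ in place of $a\one_{D_i}$, gives
$$
2H=\mathrm{const}+\Bigl\|\sum_i\kappa_i-a\Bigr\|_{-1}^2=\mathrm{const}+\ell_p(A_t^{-1}\ell_p),
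$$
with a constant independent of $p$. Here $A_t$ is the Dirichlet form of $S_t$ on $H^1(S)$ modulo constants, and $\ell_p$ is integration against $(\sum\kappa_i-a)\,dm_{S_t}$. Give $H^1(S)$ modulo constants the Dirichlet norm of $S$. Then $A_t^{-1}$ and the first three derivatives of $A_t$ are bounded. The measure defining $\ell_p$ has total mass zero, and its density is pointwise bounded together with three derivatives in $p$. By the spectral gap, $\ell_p$ and these derivatives have norms at most $C\sqrt n$. The lemma follows.
\end{proof}

In particular, every sequence of surfaces $S_t$ with $\|t\|_\infty\le r_*$ is admissible, so Lemma \ref{minim} holds uniformly in $t$. A minimizer on $S_t$ is $1/2$-separated on $S$. Taking it for $X^0$, we see that $h(S_t,N)$ is continuous in $t$.

\subsection{The Levi form of the energy}
Put $\cR=2(2+\Delta)^{-1}$ and
$$
W=(1+a)a^{-2}\,\cR\delta_{X^0}-1 .
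$$
The computation below is of the kind that gives the curvature of a Deligne pairing \cite{De}.

\begin{lemma}\label{levi}
There are absolute constants $c_0,c_1>0$ and a complex subspace of $\cP$ of codimension at most $n+1$ on which, for $p=(\nu,y)$,
$$
D^2f(0)(p,p)+D^2f(0)(ip,ip)=\frac{c_0a^2}n\int W|\nu|^2dm+\frac{c_1(1+a)}n\sum_i|y_i|^2 .
$$
\end{lemma}

\begin{proof}
The surfaces $S_t$ form a holomorphic family. Near $x_i^0$ there is a holomorphic fibre coordinate $w=z+t(x_i^0)\bar z+O(\|t\|_\infty|z|^2)$. Thus $w(x_i(p))=y_i$ up to terms of third order in $p$. In computing $D^2f(0)$ we may therefore regard the $x_i$ as holomorphic sections of a holomorphic family $\pi$ over a neighbourhood of $0$ in $\cP$.

Normalize $dd^c$ by $dd^c\log|w|^2=\delta_0$. Write the hyperbolic metric of the fibres as $\varrho^2|dw|^2$. The closed form $\Omega=dd^c\log\varrho^2$ on the total space restricts to $2\,dm$ on each fibre. We use a theorem of Wolpert \cite{W}, see also \cite{Sch}: the lift of a tangent vector that is $\Omega$-orthogonal to the fibre is the lift with harmonic Kodaira--Spencer form $\nu$, and the value of $\Omega$ on it is $c'\cR|\nu|^2$, with an absolute constant $c'>0$. At $t=0$ this is the lift that keeps the point of $S$ fixed. Consequently, the Hermitian forms $x_i^*\Omega$ and $\pi_*\Omega^2$ take on $(\nu,y)$ the values
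\begin{equation}\label{wolpert}
c'(\cR|\nu|^2)(x_i^0)+c''|y_i|^2\qquad\text{and}\qquad4c'\int|\nu|^2dm,
\end{equation}
where $c''>0$ is absolute.

Let $V$ be the function $V_X$ on the total space, and let $[X]$ be the current of integration over the sections. Near the section $x_i$ the function $V+\log|w-w(x_i)|^2$ is smooth. Hence
$$
\Theta=dd^cV+[X]-\frac a2\,\Omega
$$
is a smooth closed $(1,1)$-form. Since $\Delta V_X=\delta_X-a$, it vanishes on the fibres. The value of $V+\log|w-w(x_i)|^2$ on the section is $V^*(x_i)-\log(\varrho^2/4)$, so
$$
x_i^*\Theta=dd^cV^*(x_i)-(1+a/2)\,x_i^*\Omega .
$$
The integrals of $V\Theta$ and $V\Omega$ over every fibre are zero. Therefore
$$
\pi_*\Theta^2=\sum_ix_i^*\Theta-\frac a2\,\pi_*(\Theta\wedge\Omega),\qquad
\pi_*(\Theta\wedge\Omega)=\sum_ix_i^*\Omega-\frac a2\,\pi_*\Omega^2 .
$$
Combining the last three identities, we obtain
\begin{equation}\label{ddc}
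2\,dd^cH=(1+a)\sum_ix_i^*\Omega-\frac{a^2}4\,\pi_*\Omega^2+\pi_*\Theta^2 .
\end{equation}

Contract $\Theta$ with a $(1,0)$-lift of $p\in\cP$ and restrict the result to the fibre $S$. Since $\Theta$ is closed and vanishes on the fibres, we get a closed $(0,1)$-form $\vartheta(p)$ that does not depend on the lift. Moreover, the value of $\pi_*\Theta^2$ on $p$ is a constant multiple of $\|\vartheta(p)\|_{L^2}^2$. The map $\vartheta$ is complex linear, and the closed $(0,1)$-forms on $S$ form a space of dimension $n+1$. On the kernel of $\vartheta$, formulas \eqref{wolpert} and \eqref{ddc} give the assertion.
\end{proof}

\subsection{Positivity of the Levi form}

\begin{lemma}\label{positive}
If $\alpha$ is sufficiently close to $1$ or sufficiently small, there is $\eta>0$ with the following property. Suppose that $\xi(X^0)\le1/250$. Then every complex subspace $L\subset\cB$ on which $\int W|\nu|^2dm\le\eta\int|\nu|^2dm$ has dimension at most $(2-a-\eta)n$.
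\end{lemma}

\begin{proof}
Let $\omega$ be the radial function that vanishes for $s\ge1/a$ and solves
$$
(s(1+s)\omega')'=2\omega+2\quad(s<1/a),\qquad\omega(1/a)=\omega'(1/a)=0 .
$$
Integrating inwards gives $\omega\ge2v_a/a$. Testing against $1+2s$, which is annihilated by $2+\Delta$, determines the singularity at the origin:
$$
(2+\Delta)\omega=2\bigl((1+a)a^{-2}\delta-\one_{\{s<1/a\}}\bigr).
$$
Hence $W=\sum_i\omega_i+\cR\sigma$, where $\omega_i$ is $\omega$ centred at $x_i^0$.

Let $d=\dim L$, and let $\rho=\sum_l|\nu_l|^2$ for an orthonormal basis of $L$ in $L^2(m)$. In the Poincar\'e coordinate centred at any point, $|\nu_l|=(1-u)^2|\varphi_l(z)|$, where $u=|z|^2=s/(1+s)$ and $\varphi_l$ is holomorphic. Introduce the probability densities
$$
\psi_k=\tfrac12(k+1)(k+2)(k+3)\,u^k(1-u)^4,\qquad\sum_{k\ge0}\psi_k=3 .
$$
The angular average of $\rho$ is $\sum_k\ell_k\psi_k$. By Bessel's inequality, $0\le\ell_k\le1/\int_{D}\psi_k\,dm$, where $D$ is a ball whose radius is the injectivity radius. In particular, $\rho\le3+o(1)$. By dominated convergence, for any fixed $b>0$,
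\begin{equation}\label{local}
\int_{D_i}(1-\omega_i/b)\,\rho\,dm\le\zeta+o(1),\qquad
\zeta=\sum_k\Bigl(\int_{s<1/a}(1-\omega/b)\psi_k\,dm\Bigr)_+ .
\end{equation}

The function $\log\sum|\varphi_l|^2$ is subharmonic, so $\Delta\log\rho\le4$. This means that $\rho\Delta\rho+|\nabla\rho|^2\le4\rho^2$. Integrating, and using $\int\rho^2dm\le(3+o(1))d$, we get the first of the estimates
$$
\int|\nabla\rho|^2dm\le(6+o(1))d,\qquad\int|\nabla\cR\rho|^2dm\le\bigl(\tfrac32+o(1)\bigr)d .
$$
The second follows from $4\tau/(2+\tau)^2\le1/2$ for $\tau\ge0$. Now write
$$
\eta d\ge\int W\rho\,dm=\sum_i\int_{D_i}(\omega_i-b)\rho\,dm+bd+\int\sigma\,(b\rho+\cR\rho)\,dm .
$$
Use \eqref{local} and $\|\sigma\|_{-1}^2\le n/250$. For $x=d/n$ we obtain
\begin{equation}\label{count}
(1-\eta/b)\,x\le a\zeta+\Bigl(1+\frac1{2b}\Bigr)\sqrt{\frac{6x}{250}}+o(1).
\end{equation}

Suppose first that $a=1$, and take $b=1/4$. Here
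$$
\omega\ge2v_1=-2\log\bigl(1-(1-2u)^2\bigr)\ge2(1-2u)^2\qquad(u<1/2).
$$
Evaluation of beta integrals gives
\begin{align*}
p_k&:=\int_{s<1}\psi_k\,dm=2^{-k-4}(k^2+7k+14),\\
q_k&:=\int_{s<1}8(1-2u)^2\psi_k\,dm=2^{-k}\Bigl(1+\frac6{k+4}+\frac{12}{(k+4)(k+5)}\Bigr).
\end{align*}
We have $p_k>q_k$ exactly when $k\ge3$. Also $\sum_{k\ge3}p_k=15/16$ and
$$
\sum_{k\ge3}q_k>\frac14+\frac7{64}+\frac3{64}+\frac1{32}=\frac7{16}.
$$
Hence $\zeta<1/2$. Since $1/2+3\sqrt{6/250}<0.97$, inequality \eqref{count} fails for all $x\ge2-a-\eta$ if $\eta$ is small. As $\zeta$ is continuous in $a$, the same is true for $a$ close to $1$.

Suppose next that $a$ is small, and take $b=1/2$. As $a\to0$, the value of $2v_a/a$ at $s=1/(2a)$ tends to $2(1-\log2)>1/2$. So $\omega\ge b$ for $s\le1/(2a)$, and $\sum\psi_k=3$ gives $a\zeta\le3/2$. Since $3/2+2\sqrt{12/250}<1.94$, inequality \eqref{count} again fails for all $x\ge2-a-\eta$ if $\eta$ is small.
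\end{proof}

Let $T$ be the Hessian of $f$ at $0$, regarded as a symmetric operator on the real Euclidean space $(\cP,|\cdot|)$. Suppose that $\xi(X^0)\le1/250$. By Lemmas \ref{levi} and \ref{positive}, there is a complex subspace $L'\subset\cP$ of complex dimension at least
$$
N+(1+a+\eta)n-(n+1)=2N+\eta n-1
$$
on which $\langle Tp,p\rangle+\langle Tip,ip\rangle\ge2\eta'|p|^2$, with $\eta'>0$ independent of $j$. Let $P$ be the spectral projection of $T$ for $[\eta',\infty)$. Then $L'\cap\ker P\cap i\ker P=\{0\}$. So the real rank of $P$ is at least $\dim_{\mathbb C}L'$, and
\begin{equation}\label{kernel}
\dim_{\mathbb R}\ker P\le6n+2N-(2N+\eta n-1)\le(6-\eta/2)n .
\end{equation}

\subsection{Conclusion of the proof of Proposition \ref{ground}}
We need two covering estimates, where $\langle\cdot,\cdot\rangle$ is the real inner product of $|\cdot|$.

\begin{enumerate}
\item[(i)] For fixed $K$, a $|\cdot|$-ball of radius $K$ is covered by $e^{C_Kn}$ sets of $\|\cdot\|$-diameter at most $1$.
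\item[(ii)] The set $\cP^\circ=\{p:|\langle p,p'\rangle|\le\|p'\|\text{ for all }p'\}$ is covered by $e^{Cn}$ $|\cdot|$-balls of radius $C$.
\end{enumerate}

To prove them, record the numbers $y_i$ and the values of $t$ on a separated net of small fixed mesh. By Cauchy's estimates and the mean value inequality, this gives a linear map $A\colon\cP\to\mathbb R^M$, $M\le Cn$, with
$$
\|p\|\le C\|Ap\|_{\ell^\infty},\qquad\|Ap\|_{\ell^2}\le C\sqrt n\,|p| .
$$
An $\ell^1$-ball of radius $O(n)$ in $\mathbb R^M$ is covered by $e^{O(n)}$ cubes of any fixed side. Since $\|Ap\|_{\ell^1}\le Cn|p|$, this proves (i). If $p\in\cP^\circ$, the Hahn--Banach theorem gives $\langle p,p'\rangle=n^{-1}g\cdot Ap'$ for all $p'$, with $\|g\|_{\ell^1}\le Cn$. Moving $g$ within a unit cube changes this functional by at most $C|p'|$. This proves (ii).

We claim that there is $\varkappa>0$ such that, for all large $j$, the oscillation of $h(S_t,N)/n$ on the ball $\|t\|_\infty\le r_*$ exceeds $\varkappa$. We shall choose a small $r<r_*/2$, then a large integer $\ell$, and put $\varkappa=r^{2\ell+2}$. Assume that the oscillation is at most $\varkappa$.

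For every $t$ with $\|t\|_\infty\le r$ choose a minimizer on $S_t$. Move its particles to the nearest points of a fixed net on $S$ of mesh $r/2$. This produces a $1/3$-separated configuration $X^0$, and the minimizer is represented in the chart of $X^0$ by a point $p=(t,y)$ with $\|p\|\le r$. At most $e^{C(r)n}$ configurations $X^0$ occur. Fix one of them, and let $Z\subset\cP$ be the set of the corresponding points $p$. By Lemmas \ref{crystal} and \ref{smooth},
$$
\xi(X^0)\le1/275+C(r+\varkappa)\le1/250
$$
for small $r$. Thus \eqref{kernel} applies.

Let $p\in Z$. By our assumption, $f\ge f(p)-\varkappa$ on the ball of radius $r_*$. The bound on $D^2f$ then gives $|Df(p)p'|\le C\sqrt\varkappa\,\|p'\|$. For $p,\tilde p\in Z$, the bound on $D^3f$ now gives
$$
|\langle T(p-\tilde p),p'\rangle|\le C\bigl(\sqrt\varkappa+r\|p-\tilde p\|\bigr)\|p'\| .
$$

Let $Z'\subset Z$ have $\|\cdot\|$-diameter at most $d$, where $d\ge\sqrt\varkappa/r$. Then $TZ'$ lies in a translate of $Crd\,\cP^\circ$. On the range of $P$ the inverse of $T$ has norm at most $1/\eta'$. So by (ii), $PZ'$ is covered by $e^{Cn}$ $|\cdot|$-balls of radius $Crd$. The set $(1-P)Z'$ lies in a $|\cdot|$-ball of radius $2d$ in $\ker P$. By \eqref{kernel}, it is covered by $(C/r)^{(6-\eta/2)n}$ balls of radius $rd$. Applying (i), we split $Z'$ into at most
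$$
\bigl(C_1r^{-6+\eta/2}\bigr)^n
$$
sets of $\|\cdot\|$-diameter at most $rd$. The constant $C_1$ does not depend on $r$, $d$, $\ell$ or $j$.

Start with $d=2r$ and perform this splitting $\ell$ times, as the choice of $\varkappa$ permits. Do so for every $X^0$, and project to $\cB$. The ball of radius $r$ in the $6n$-dimensional real normed space $\cB$ is then covered by $e^{C(r)n}(C_1r^{-6+\eta/2})^{\ell n}$ sets of diameter at most $2r^{\ell+1}$. Comparison of volumes shows that at least $(2r^\ell)^{-6n}$ such sets are needed. Hence
$$
2^{-6}\le e^{C(r)}\bigl(C_1r^{\eta/2}\bigr)^\ell .
$$
This is false if $C_1r^{\eta/2}<1/2$ and $\ell$ is large. The claim is proved.

The functions $t\mapsto h(S_t,N)/n$ are continuous and uniformly bounded. Along a subsequence, their ranges therefore contain a fixed interval $I$ of length $\varkappa/2$. For $E\in I$, choose for every $j$ a parameter $t$ at which the value $E$ is attained. The resulting surfaces form an admissible sequence. \qed

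\section{Proof of Proposition \ref{limit}}\label{s:limit}

Fix $\alpha,\beta>0$ and an admissible sequence, and put $b=\beta/2$. Until the last subsection, constants may also depend on $\beta$.

\subsection{The ensemble}
Let $Z_N=\frac1{N!}\int_{S^N}e^{-bH}dm^N$, and let $\E_N$ be the corresponding expectation. Take $\alpha n/2\le N\le2\alpha n$. The mean energy decreases with $\beta$, so $\E_NH\le o(n)$. We have
\begin{align*}
\E_N\int e^{-b(V_X+\Gamma/2)}dm&=(N+1)Z_{N+1}/Z_N,\\
\E_{N+1}\sum_{x\in X}e^{b(V^*(x)-\Gamma(x)/2)}&=nZ_N/Z_{N+1}.
\end{align*}
Apply Jensen's inequality to both left-hand sides, using $\int V_X\,dm=0$ and $\sum V^*(x)=2H\ge-Cn$. We find that $|\log(Z_{N+1}/Z_N)|\le K$ for some constant $K$. The same identities then give
\begin{equation}\label{expmom}
\E_N\int e^{-bV_X}dm\le Cn,\qquad\E_N\sum_{x\in X}e^{bV^*(x)}\le Cn .
\end{equation}

Now let $N$ be random in the range $|N-\alpha n|\le(K+2)\sqrt n$, with probabilities proportional to $w_NZ_N$, where
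$$
w_N=\exp\bigl(-(N-\alpha n)^2/(2\sqrt n)\bigr).
$$
Given $N$, sample $X$ from the canonical ensemble. The variable $\Lambda=w_{N+1}/w_N$ is bounded away from $0$ and $\infty$, and it changes by the factor $e^{-1/\sqrt n}$ when a particle is added. For $|N-\alpha n|\ge(K+1)\sqrt n$ the probabilities decrease geometrically. Hence the extreme values $N_-,N_+$ of $N$ have probability $o(1)$. Directly from the definition,
\begin{equation}\label{gnzS}
\E\,\one_{N>N_-}\sum_{x\in X}f(x,X\setminus x)=\E\,\one_{N<N_+}\Lambda\int_Sf(q,X)e^{-b(V_X(q)+\Gamma(q)/2)}dm(q).
\end{equation}

\subsection{Moment estimates}
Let $\#_q$ be the number of particles in $D(q,1)$. By \eqref{LN}, the expectations of $\|\sigma\|_{-1}^2$ and of $\sum_{i\ne l}v^l(x_i)$ are $O(n)$. The second sum controls the number of close pairs. Together with \eqref{Vdec} and the spectral gap, this yields the first two of the estimates
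\begin{equation}\label{mom}
\E\int\#_q^2\,dm\le Cn,\qquad\E\int V_X^2\,dm\le Cn,\qquad\E\sum_{x\in X}V^*(x)^2\le Cn .
\end{equation}

In the third estimate, the positive values of $V^*$ are controlled by \eqref{expmom}. For the negative values, pair $V_X$ with $\Delta v^i$ to get
$$
V^*(x_i)=e(a)+\sum_{l\ne i}v^i(x_l)+a\int_{D_i}V_X\,dm .
$$
Divide $S$ into the Voronoi cells of a separated net of small fixed mesh. If a cell contains $k$ particles, each of them has $V^*\ge ck-M$. Here $M=C+C\int(V_X)_-\,dm$, with the integral taken over a neighbourhood of the cell of fixed size. The cell thus contributes at most $k(M-ck)_+^2\le M^3/c$ to $\sum(V^*)_-^2$. By \eqref{expmom}, the sum of $M^3$ over all cells has expectation $O(n)$. This proves \eqref{mom}.

\subsection{Averages over large balls}
Lift $X$ and $V_X$ to $\DD$ by the covering map determined by an independent uniform unit tangent vector of $S$. The lifts $X_j,V_j$ have an invariant joint law. Let $A_R$ denote averaging over balls of radius $R$ in $\DD$. By the spectral gap and the standard bound for spherical functions, $A_R$ has norm at most $Ce^{-cR}$ on functions in $L^2(S)$ with mean zero. By interpolation, the difference between $A_R$ and the mean over $S$ has norm at most $Ce^{-cR}$ in $L^{4/3}(S)$. We draw three consequences, decreasing $c$ when necessary.

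First, smear each particle uniformly over a ball of radius $\tau<1$. The resulting density has mean $a$ and is at most $C\tau^{-2}\#_q$. Its integrals over $D(q,R-\tau)$ and $D(q,R+\tau)$ enclose the number of particles in $D(q,R)$. With $s_R=m(D(q,R))$, the expected deviation of this number from $as_R$ is therefore at most $Cs_R(\tau+\tau^{-2}e^{-cR})$ for $R\ge1$. Optimizing in $\tau$, we get for all $R$
\begin{equation}\label{disc}
\E\bigl|\#(X_j\cap D(q,R))-as_R\bigr|\le C(1+s_R)^{1-c}.
\end{equation}

Second, pair $V_j$ with the Laplacian of $v=v_{1/s_R}$ centred at $q$:
$$
V_j(q)-A_RV_j(q)=\sum_{x\in X_j}v(q,x)-a\int v\,dm .
$$
By \eqref{mom}, $\E|A_RV_j(q)|\le Ce^{-cR}$. By \eqref{Gv}, the restriction of $G-v$ to $D(q,R)$ is
$$
\log(1+1/s_R)\one_{\{s<s_R\}}+\frac1{s_R}\int_0^{s_R}\one_{\{s<u\}}\frac{du}{1+u}.
$$
Applying \eqref{disc} to these indicators, we obtain for each fixed $R\ge1$
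\begin{equation}\label{approx}
\E|V_j(q)-V^R(q,X_j)|\le Ce^{-cR}+o(1).
\end{equation}

Third, fix a continuous radial probability density $\kappa$ supported in a ball of radius $1$, and put $\phi_j(q)=\frac12\sum_x\kappa(q,x)V^*(x)$. The mean of $\phi_j$ over $S$ is $H/n$. By the Cauchy--Schwarz and H\"older inequalities, \eqref{mom} gives $\E\int_S|\phi_j|^{4/3}dm\le Cn$. Hence
\begin{equation}\label{energyavg}
\E|A_R\phi_j(0)-H/n|\le Ce^{-cR}.
\end{equation}

\subsection{Passage to the limit}
The triples $(X_j,\Lambda,H/n)$ are tight. Pass to a subsequence converging in law to a triple $(X,\Lambda,\varepsilon)$. The law of $(X,\Lambda)$ is invariant under M\"obius maps acting on $X$. The map $X\mapsto V^R(\cdot,X)$ is continuous from the vague topology to $L^1_{\mathrm{loc}}$. So \eqref{approx} shows that, almost surely, $V^R(\cdot,X)$ converges along the integers to a function $V$, both almost everywhere and in $L^1_{\mathrm{loc}}$. It also shows that $V_j\to V$ in law, jointly with the triple. In particular, $\Delta V=\delta_X-\alpha$.

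By Skorokhod's theorem we may assume that the convergence is almost sure. Harmonic functions converging in $L^1_{\mathrm{loc}}$ converge locally uniformly. Therefore $V_j\to V$ pointwise off $X$, and the values $V^*$ at the particles of $X_j$ converge to those at the particles of $X$. At a multiple particle the limit would be $+\infty$, which \eqref{expmom} excludes. So $X$ is simple. The equation $\Delta V=\delta_X-\alpha$ now shows that $V$ has the form \eqref{pot}. Thus $X$ is regular, $V=V(\cdot,X)$, and $V^*(x)=V(x,X\setminus x)$.

Let $f(q,X)$ be bounded and continuous, have compact support in $q$, and depend only on the part of $X$ in a compact set. Let $\chi\in C_c(\mathbb R)$, and let $\psi$ be continuous on $(0,\infty)$. For large $j$ the covering map is injective on the compact sets involved, so we can apply \eqref{gnzS} to $f(q,X_j)\chi(V_j(q))\psi(\Lambda)$. On the right the integrand is bounded. On the left the sums are uniformly integrable by \eqref{mom}, and $V_{X\setminus x}(x)=V^*(x)+o(1)$. Pass to the limit, and then let $\chi$ increase to $1$. We obtain
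$$
\E\,\psi(\Lambda)\sum_{x\in X}f(x,X\setminus x)=\E\,\psi(\Lambda)\Lambda\int f(q,X)e^{-bV(q,X)}dm(q).
$$
So for almost every value $\lambda$ of $\Lambda$, the conditional law of $X$ is invariant and satisfies \eqref{gnz}. By \eqref{disc}, $\#(X\cap D(0,R))/s_R\to\alpha$ in $L^1$, so almost all these laws have intensity $\alpha m$. This proves the first assertion of the proposition.

For a regular configuration define
$$
\phi(q)=\frac12\sum_{x\in X}\kappa(q,x)V(x,X\setminus x),\qquad\cE(X)=\limsup_{R\to\infty,\ R\in\mathbb N}A_R\phi(0).
$$
By \eqref{energyavg} and Fatou's lemma, $\E|A_R\phi(0)-\varepsilon|\le Ce^{-cR}$. Hence $\cE(X)=\varepsilon$ almost surely.

\subsection{Low temperature}
Let $\alpha<2$, $\beta\ge2$, and $h(S,\lfloor\alpha n\rfloor)/n\to E$. Constants now depend only on $\alpha$. By Lemma \ref{minim}, $h=h(S,N)=En+o(n)$ for all $N$ in our range, so $\varepsilon\ge E$.

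Move each particle of a minimizer independently and uniformly within a ball of radius $r=\beta^{-1/2}/2$. These balls are disjoint. Off the diagonal $\Delta G_S=-1/n$, so the expected energy is at most $h+Cr^2n+o(n)$. By Jensen's inequality,
$$
Z_N\ge(r^2/4)^N\exp\bigl(-bh-Cn-o(n)\bigr).
$$
The configurations with $H>h+\tau n$ contribute to $Z_N$ at most $e^ne^{-bh-b\tau n}$, since $n^N/N!\le e^n$. Their probability tends to zero if $\tau=C\beta^{-1}\log\beta$ with $C$ large enough. Thus $E\le\cE(X)\le E+\tau$ almost surely. The same holds for almost every conditional law given $\Lambda$. Proposition \ref{limit}, and with it Theorem \ref{main}, is proved. \qed

\section{Proof of Theorem \ref{unique}}\label{s:unique}

\subsection{Domination}
We use the following theorem of Goldman \cite{G}, see also \cite[Theorem 3.8]{Ly}. If $K_1\le K_2$ are locally trace class positive contractions, then their determinantal processes can be coupled so that the first is contained in the second.

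Let $\Prob$ be an $(\alpha,2)$-Gibbs state with activity $\lambda$. Take $B=D(0,R)$, and let $F$ be the function \eqref{pot} of the exterior configuration. As in \cite{B}, Cauchy's determinant formula shows that \eqref{dlr} is the $L$-ensemble on $(B,\mu_\alpha)$ with kernel
$$
L(z,w)=\lambda\,\frac{F(z)\overline{F(w)}}{1-z\bar w}.
$$
Its correlation kernel $L(1+L)^{-1}$ is a positive contraction whose range consists of holomorphic functions. It is therefore at most the orthogonal projection $\Pi_R$ onto the holomorphic functions in $L^2(B,\mu_\alpha)$. So the restriction of $\Prob$ to $B$ is dominated by the determinantal process of $\Pi_R$. Expansion in monomials shows that $\Pi_R(z,w)\to\alpha(1-z\bar w)^{-\alpha-1}$ locally uniformly as $R\to\infty$. Taking a limit of the couplings, we obtain configurations $X'\subset X$ with laws $\Prob$ and $\Prob_\alpha$.

Apply this to the state given by Proposition \ref{limit}. It has the same intensity as $\Prob_\alpha$, so it equals $\Prob_\alpha$. Thus $\Prob_\alpha$ is an $(\alpha,2)$-Gibbs state. Denote its activity by $\lambda_\alpha$.

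\subsection{Conclusion of the proof of Theorem \ref{unique}}
Return to an arbitrary state $\Prob$ and put $Z=X\setminus X'$. Both $X$ and $X'$ are regular, so
$$
V(\cdot,X)-V(\cdot,X')=G_Z:=\sum_{z\in Z}G(\cdot,z),
$$
and the series converges almost everywhere. Hence $\sum_{z\in Z}(1-|z|^2)<\infty$. Write $D_R=D(0,R)$. Apply \eqref{gnz} to both states with $f(q,X)=\one_{D_R}(q)e^{V(q,X)}$ and subtract. Since $G_Z=+\infty$ on $Z$, we get
\begin{equation}\label{diff}
(\lambda_\alpha-\lambda)\,m(D_R)=\E\sum_{x\in X\cap D_R}e^{V(x,X\setminus x)}\bigl(1-e^{-G_Z(x)}\bigr).
\end{equation}
We show that the right-hand side is $o(m(D_R))$ as $R\to\infty$.

By \eqref{gnz} and the invariance of $\Prob_\alpha$, the terms with $V(x,X\setminus x)>M$ contribute at most $\epsilon(M)m(D_R)$, where $\epsilon(M)\to0$ as $M\to\infty$. For the other terms, use $1-e^{-G_Z}\le\min(1,g)$, where
$$
g(q)=\sum_{z\in Z}\frac{(1-|z|^2)(1-|q|^2)}{|1-\bar zq|^2}=\sum_{z\in Z}\cosh^{-2}\frac{d(q,z)}2 .
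$$
The function $g$ changes by at most a factor $e$ over a unit distance. The contribution of these terms is therefore at most
$$
Ce^M\,\E\int_{D_{R+1}}\#_q\min(1,g)\,dm\le Ce^M\Bigl(m(D_{R+1})\;\E\int_{D_{R+1}}\min(1,g)\,dm\Bigr)^{1/2},
$$
where $\#_q$ counts the particles of $X$ in $D(q,1)$. The angular average of the term of $g$ with index $z$ equals
$$
(1-|z|^2)\,\frac{1-|q|^2}{1-|z|^2|q|^2}.
$$
It is at most $1-|z|^2$ and tends to zero as $|q|\to1$. By dominated convergence, the average of $g$ over $D_{R+1}$ tends to zero almost surely. Hence so does the expected average of $\min(1,g)$.

It follows that $\lambda=\lambda_\alpha$, and both sides of \eqref{diff} vanish for every $R$. A particle of $Z$ in $D_R$ would give a positive term on the right. So $Z$ is almost surely empty, and $\Prob=\Prob_\alpha$. \qed

\end{document}
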